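# Lottery Tickets for Low-Rank Targets via Paving: Logarithmic Over-Parameterization is Not Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong *lottery ticket hypothesis* (LTH) says that a target network can be approximated by pruning a larger random network. Pensia et al. [1] proved it with a logarithmic overhead in width. However, their construction spends more than $d$ neurons on $d$ inputs even when the target is a single neuron, and they asked whether low-rank structure can be exploited. Parameter counting suggests that a layer of rank $r$ should cost about $r\log(1/\epsilon)$ neurons.

We show that this is false at every depth. The first layer of the random network needs $\Omega(r\min\{d/r,1/\epsilon\}^c)$ neurons, for an absolute constant $c>0$, even if the later layers may compute an arbitrary function. At quasi-polynomial accuracy it needs $\Omega(d/\log d)$ neurons, so that one neuron is nearly as expensive as a full layer. Conversely, $\widetilde O(r/\epsilon)$ neurons always suffice. The lower bounds use the Kadison–Singer theorem to turn a ticket into a solution of many simultaneous SubsetSum constraints.

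## 1 Introduction

Large random networks often contain small subnetworks that perform well. Frankle and Carbin [2] observed this for subnetworks that are subsequently trained, and Ramanujan et al. [3] for subnetworks that are not trained at all. Malach et al. [4] proved the second statement, the strong LTH, with polynomial overhead. Pensia et al. [1] and Orseau et al. [5] made the dependence on the accuracy logarithmic. Later work reduced the depth of the random network [6] and controlled the sparsity of the ticket [7].

These results are often summarized as a logarithmic cost per target weight [7, 8]. That summary is accurate for square layers. But a single neuron on $d$ inputs has only $d$ weights, and the construction of [1] uses a first layer of width $\Theta(d\log(d/\epsilon))$ for it. Counting subnetworks only forces width $\Omega(\log(1/\epsilon))$ in a two-layer network, and it says nothing about the first layer of a deeper one. Pensia et al. left the low-rank case open:

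> *How wide must a random network be if the target sees its $d$ inputs only through a matrix of rank $r$?*

There is a good reason to expect a logarithmic answer. Without an activation, a network with $n$ hidden neurons and a pruned first layer computes $\sum_i(\sum_j s_{ji}v_jm_{ji})x_i$. Each coefficient is a separate random SubsetSum instance, so Lueker's theorem [9] lets $n=O(\log(d/\epsilon))$ neurons serve all $d$ inputs at once. The same holds with ReLUs if the inputs are nonnegative, an assumption exploited in [10].

For signed inputs, a ReLU erases its value half of the time. The standard repair is the identity $y=\sigma(y)-\sigma(-y)$, which needs two neurons with opposite directions. Such pairs are free when each neuron reads one input, and rare when it reads many. We show that no other repair avoids a polynomial cost.

**Our Contributions:** The first result rules out logarithmic over-parameterization at every depth.

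**Theorem 1 (informal).** *A random network that can be pruned to $\epsilon$-approximate a given layer of rank $r$ needs, in the worst case, $\Omega(r\min\{d/r,1/\epsilon\}^c)$ neurons in its first layer.*

For example, at $\epsilon=1/d$ a single neuron requires a fully connected network with $d^{\Omega(1)}$ times as many weights as the target. At higher accuracy, low rank gives almost no saving.

**Theorem 2 (informal).** *At $\epsilon=d^{-C\log d}$, a single neuron requires width $\Omega(d/\log d)$.*

In this regime the upper bound of [1] is $O(d\log^2d)$, while counting gives only $\Omega(\log^2d)$. At moderate accuracy, low rank does help.

**Theorem 3 (informal).** *Width $\widetilde O(r/\epsilon)$ suffices, with only polylogarithmic dependence on $d$.*

The optimal over-parameterization factor of the first layer is therefore $\min\{d/r,1/\epsilon\}^{\Theta(1)}$, up to logarithms.

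To our knowledge, the earlier lower bounds for weight pruning that hold at arbitrary depth come from counting subnetworks [1, 7]. The closest result of another kind is due to Ferré et al. [8]. They prove that a single neuron requires width $\Omega(1/\epsilon)$ when there is one hidden layer and only whole neurons may be removed. We allow arbitrary masks and arbitrary depth.

Puthawala et al. [11] show that an *injective* ReLU layer needs $2d$ neurons. We use their observation that a perturbation orthogonal to the active neurons is invisible. Our problem is different, since $2r$ well-chosen neurons recover $r$ linear forms exactly. The point is that pruning cannot produce such neurons.

**Notation.** We write $\sigma$ for the ReLU, $\odot$ for the entrywise product, and $\|\cdot\|$ for the Euclidean and operator norms. Logarithms are natural, and $c,C$ are positive absolute constants that may change between lines. The uniform probability measure on a cube $[-1,1]^k$ is $\mu$. For a random vector $X$ in such a cube, $D(X)$ is the relative entropy of its law with respect to $\mu$. Shannon entropy is $H$.

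## 2 Preliminaries and Setup

We use the model of [1]: there are no biases, weights are independent samples from $U[-1,1]$, and error is measured uniformly on the unit ball. The targets are
$$f_W(x)=\sigma(Wx),\qquad W\in\mathbb R^{r\times d},\quad \|W\|\le1,\quad 1\le r\le d.$$
Let $M\in\mathbb R^{n\times d}$ be the first layer of the random network. We say that $M$ *supports* $W$ if there are a binary mask $S$ and a function $F:\mathbb R^n\to\mathbb R^r$ such that
$$\sup_{\|x\|\le1}\big\|F\big(\sigma((S\odot M)x)\big)-f_W(x)\big\|\le\epsilon .$$
Any ticket of any depth provides such an $F$. The condition is semialgebraic in $(M,W)$, hence measurable.

Let $n^*=n^*(r,d,\epsilon)$ be the least $n$ such that each $W$ is supported with probability at least $1/2$. As in the lower bound of [1], a single $M$ need not work for all targets.

Extra neurons can be pruned and extra inputs set to zero. So every $n\ge n^*$ also works, and $n^*$ is nondecreasing in $d$. Moreover,
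$$n^*\ge r\quad\text{if }\epsilon<1/2. \tag{1}$$
Indeed, take $W=[I_r\ 0]$. If $n<r$, the kernel of $S\odot M$ contains a unit vector $x$ supported on the first $r$ coordinates, and $\|f_W(x)-f_W(-x)\|=1$.

**A linear reformulation.** Say that a matrix $U$ *determines $V$ within $\eta$* if
$$\|x\|,\|x'\|\le1\ \text{ and }\ \sigma(Ux)=\sigma(Ux')\quad\Longrightarrow\quad\|V(x-x')\|\le\eta.$$
This property is preserved when the same columns of $U$ and $V$ are permuted or deleted.

Let $n\ge n^*$ and $N=n+r$. Let $\widetilde M\in\mathbb R^{N\times d}$ have independent $U[-1,1]$ entries. Call its first $n$ rows $M$ and its last $r$ rows $V$. For an absolute constant $C_0$, the matrix $W=-V/(C_0\sqrt d)$ has norm at most $1$ with probability at least $1/2$ [17, Theorem 4.4.5].

If $M$ supports $W$, then the pruned $M$ reveals $\sigma(Wx)$ up to error $\epsilon$, and the rows of $V$ reveal $\sigma(-Wx)$ exactly. The difference of these two vectors is $Wx$. Thus the following event has probability at least $1/4$:

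> $\mathcal A$: there is a mask $S$, equal to one on the last $r$ rows, such that $U=S\odot\widetilde M$ determines $V$ within $\eta=2C_0\epsilon\sqrt d$.

## 3 Lower Bounds via Paving

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $1\le r\le d$ and $0<\epsilon<1/2$,*
$$n^*(r,d,\epsilon)\ \ge\ c\,r\,\min\{d/r,\ 1/\epsilon\}^{c}.$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that, if $d\ge2r$ and $0<\epsilon\le\exp(-C\log^2(d/r))$, then*
$$n^*(r,d,\epsilon)\ \ge\ \frac{c\,d}{\log(d/r)}.$$

**Remark 1.** Both theorems also apply to linear targets (compose $F$ with $\sigma$), to square matrices of rank $r$ (add zero rows), and to deep targets (append identity layers). They remain true if every layer after the first is trained without restriction.

Subsection 3.1 derives linear constraints that every ticket must satisfy. Subsection 3.2 shows that random weights cannot satisfy them very accurately. Appendix A completes the proofs.

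### 3.1 Single Layer: From ReLUs to Linear Constraints

We use the theorem behind the solution of the Kadison–Singer problem.

**Paving theorem** (Marcus, Spielman and Srivastava [12, Corollary 1.5]). *Suppose $\sum_j\phi_j\phi_j^T\preceq I$ and $\|\phi_j\|^2\le\gamma$ for all $j$. Then the indices can be partitioned into $J_1,J_2,J_3$ so that $\|\sum_{j\in J_i}\phi_j\phi_j^T\|\le(1/\sqrt3+\sqrt\gamma)^2$ for each $i$.*

The statement in [12] assumes that the sum equals $I$. The version above follows by adding short vectors.

Fix $\gamma=1/400$, so that the bound is below $2/5$. Call $\Phi\in\mathbb R^{N\times N}$ *balanced* if $\|\Phi\|\le1$ and each column $\phi_j$ has $\|\phi_j\|^2=\gamma$.

**Lemma 1 (Constraints on a layer).** *Suppose $U$ has $N$ rows and determines $V$ within $\eta>0$. Then there are a balanced $\Phi$, a positive diagonal matrix $A=\operatorname{diag}(a_1,\dots,a_N)$, and a matrix $T$ such that*
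$$\|\Phi AU\|\le\sqrt N,\qquad \|V-TAU\|\le36\eta,\qquad \|T\|\le 36\eta/\sqrt N .$$

For small $\eta$, the last two inequalities force some scales $a_j$ to be large. The first then demands accurate cancellation in every column of $U$.

*Proof.* **Step 0: Making the rows independent.** Replace $U$ by $[U\ \ \xi I_N]$ and $V$ by $[V\ \ 0]$. For small enough $\xi>0$, the new $U$ determines the new $V$ within $2\eta$. Otherwise, a limit point of violating pairs as $\xi\to0$ would violate the hypothesis. We delete the added columns at the end.

**Step 1: Choosing the scales.** Consider
$$\psi(\theta)=\log\det\big(UU^T+\operatorname{diag}(e^{\theta_j})\big)-\gamma\sum_j\theta_j .$$
Since $\psi(\theta)\ge\sum_j[\log(\xi^2+e^{\theta_j})-\gamma\theta_j]$, this function attains its minimum. At a minimizer, put
$$a_j=e^{-\theta_j/2},\qquad Z=AU,\qquad K=(I+ZZ^T)^{-1}.$$
The condition $\nabla\psi=0$ says that $K_{jj}=\gamma$ for all $j$. Hence $\Phi=K^{1/2}$ is balanced. Also $\|\Phi Z\|\le1$, because $Z^TKZ\preceq I$.

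**Step 2: Prescribing the values of many neurons.** Pave the columns of $\Phi$ into $J_1,J_2,J_3$, and let $E$ be the union of any two parts. Then $K_{EE}\preceq\frac45I$. The matrix $Q=I-K=Z(I+Z^TZ)^{-1}Z^T$ therefore satisfies $Q_{EE}\succeq\frac15I$.

Define $\|x\|_*^2=\|x\|^2+\|Zx\|^2$, and let $Z_E$ consist of the rows of $Z$ in $E$. For any $y\in\mathbb R^E$, the vector $x=(I+Z^TZ)^{-1}Z_E^TQ_{EE}^{-1}y$ satisfies
$$Z_Ex=y,\qquad \|x\|_*^2=y^TQ_{EE}^{-1}y\le5\|y\|^2. \tag{2}$$

**Step 3: Hiding a perturbation.** Suppose $Z_{J_i}h=0$ for some $i$, and let $E$ be the complement of $J_i$. Use (2) to find $x$ with $Z_Ex=-|Z_Eh|$, where the absolute value is entrywise.

The neurons in $E$ output zero at both $x$ and $x+h$. The neurons in $J_i$ take equal values at these points. Both points have norm at most $(1+\sqrt5)\|h\|_*$, so homogeneity gives
$$\|Vh\|\le2\eta(1+\sqrt5)\|h\|_*. \tag{3}$$

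**Step 4: Splitting an arbitrary input.** Given $x$, apply (2) on $J_1\cup J_2$ to find $h$ with
$$Z_{J_1}h=0,\qquad Z_{J_2}h=Z_{J_2}x,\qquad \|h\|_*\le\sqrt5\|x\|_*.$$
Then (3) applies to both $h$ and $x-h$. Therefore
$$\|Vx\|\le2\eta(1+\sqrt5)(1+2\sqrt5)\|x\|_*\le36\eta\,\|(x,Zx)\|.$$
It follows that $V=T_0+T_1Z$ with $\|[T_0\ T_1]\|\le36\eta$. Replace $A$ by $\sqrt NA$ and set $T=T_1/\sqrt N$. ∎

Step 1 is a regularized form of Forster's scaling [13], and is related to the leverage-score reweighting of [14].

We record one consequence. Suppose $u=U\lambda$ and $v=V\lambda$, where $\|\lambda\|\le1$ and $\|u\|_\infty\le1$. For $\alpha\ge1$, the coordinates with $a_j<\alpha$ contribute at most $\alpha\sqrt N$ to $\|Au\|$. Hence
$$\Big\|v-\sum_{j:\,a_j\ge\alpha}a_ju_j\,Te_j\Big\|\le72\eta\alpha. \tag{4}$$

### 3.2 Single Column: Simultaneous Subset Sums

A column of $U$ has the form $s\odot m$, with $m$ random and $s$ chosen after seeing $m$. The next lemma says that such a column can use very few neurons of large scale.

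**Lemma 2 (Constraints on a column).** *There is an absolute integer $C_1\ge1$ with the following property. Fix $t\ge2$, a balanced $\Phi$, and numbers $a_1,\dots,a_N>0$. Let $(m,s)$ be a random pair in $[-1,1]^N\times\{0,1\}^N$ such that*
$$D(m)\le Nt^{-C_1}\qquad\text{and}\qquad\Big\|\sum_ja_js_jm_j\phi_j\Big\|\le\sqrt N\quad\text{almost surely}.$$
*Then $\mathbb E\,\#\{j:s_j=1,\ a_j\ge t^{C_1}\}\le N/t$.*

One SubsetSum constraint can be met to exponential accuracy [9]. Lemma 2 says that a balanced system of constraints can be met only to polynomial accuracy, however the variables are scaled.

The difficulty is that the $a_j$ may span many scales. In a direct union bound, the many masks available at small scales swamp the constraints at large scales. We instead add up many solutions that share their small-scale weights. We choose the amount of sharing so that the positions of the large entries of the sum become predictable. A single entropy count then applies. Conditionally independent copies and penalized extremal choices are familiar from entropic sumset theory [15].

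**Proof Sketch of Theorems 1 and 2.** For Theorem 1, we apply Lemma 1 to a small sample of columns. A further column usually obeys the same constraints and is nearly independent of them. By Lemma 2 and (4), its target vector $v$ is close to the span of a few columns of $T$. This is unlikely for a random $v$.

When $N$ is close to $d$, no sample is small enough for this argument. For Theorem 2, we instead predict some columns of the ticket from others and take a union bound. This loses a polynomial factor at each of $O(\log(d/r))$ scales.

## 4 Upper Bound by Pairing Neurons

**Theorem 3.** *Let $\epsilon,\delta\in(0,1/2)$ and $n\ge C\frac r\epsilon\log^4\frac d{\epsilon\delta}$. Fix $W\in\mathbb R^{r\times d}$ with $r\le d$ and $\|W\|\le1$. With probability at least $1-\delta$, there are a mask $S$ and a matrix $R\in[-4,4]^{r\times n}$ such that*
$$\sup_{\|x\|\le1}\|R\,\sigma((S\odot M)x)-Wx\|\le\epsilon .$$

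The matrix $R$ can itself be obtained by pruning.

**Corollary 1.** *Fix a target $W_l\sigma(\cdots\sigma(W_1x))$ with $\|W_i\|\le1$, input dimension $d$, and all other widths at most $r\le d$. There is an architecture with $2l+1$ layers and hidden widths $O(\frac r\epsilon\log^4\frac{dl}{\epsilon\delta})$ whose random initialization, with probability at least $1-\delta$, can be pruned to $\epsilon$-approximate the target.*

**Proof Sketch:** Group the neurons in pairs. A pair may read input $i$ only if its two weights on that input are opposite up to roughly $\epsilon$. The pair then behaves like one linear neuron, and it is available to about an $\epsilon$ fraction of the inputs. With $\widetilde O(1/\epsilon)$ pairs per output, every input has enough available pairs for Lueker's theorem. The errors of the pairs have random signs, which avoids a further loss in $r$. Appendix B gives the details.

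## 5 Discussion

Low rank reduces the required width from about $d$ to about $r/\epsilon$, but no choice of depth makes the cost per target weight logarithmic. At quasi-polynomial accuracy, the width bound of [1] is optimal up to polylogarithmic factors even for one neuron.

Several gaps remain. The exponent $c$ produced by our proof is very small, and we do not determine whether the true width is $\widetilde\Theta(\min\{d,r/\epsilon\})$. Unlike the upper bound of [1], Theorem 3 treats one target at a time. Finally, the lower bounds use signed inputs, continuous weights, and the absence of biases. A bias can keep a neuron with small weights active on the whole ball, so networks with biases need a separate analysis.

## Appendix A: Proof of the lower bounds

We first prove a small-ball estimate, then Lemma 2, and then the two theorems. The standard facts (F1)–(F6) are listed in Appendix C.

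### A.1 Bounding a single sum

**Lemma 3.** *Let $\Phi$ be balanced, and let $P$ be an orthogonal projection whose kernel has dimension at most $f$. Let $0<\tau\le\alpha$. Let $(Y_j)_{j\in J}$ be independent, where $Y_j$ has density at most $1/b_j$ and $\tau\le b_j\le\alpha$. Then, for every vector $w$,*
$$-\log\mathbb E\exp\Big(-\tau^{-2}\Big\|P\Big(w+\sum_{j\in J}Y_j\phi_j\Big)\Big\|^2\Big)\ \ge\ \frac\gamma2\sum_{j\in J}\log\frac{b_j}\tau-f\log\frac\alpha\tau-4|J|.$$

*Proof.* Go through $J$ in order of decreasing $b_j$. Select $j$ if $\phi_j$ has squared distance at least $\gamma/2$ from the span of $\ker P$ and the vectors already selected. Let $J'$ be the selected set.

The vectors $(P\phi_j)_{j\in J'}$ have Gram determinant at least $(\gamma/2)^{|J'|}$. Condition on the unselected variables and evaluate a Gaussian integral. This bounds the expectation by
$$\prod_{j\in J'}\frac{\tau\sqrt{2\pi/\gamma}}{b_j}\ \le\ e^{4|J|}\prod_{j\in J'}\frac\tau{b_j}.$$

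For $x\in[\tau,\alpha]$, let $\Pi$ project onto the span of $\ker P$ and the selected $\phi_j$ with $b_j\ge x$. Every $j\in J$ with $b_j\ge x$ has $\|\Pi\phi_j\|^2\ge\gamma/2$. Hence
$$\frac\gamma2\,\#\{j\in J:b_j\ge x\}\le\|\Pi\Phi\|_F^2\le\operatorname{rank}\Pi\le f+\#\{j\in J':b_j\ge x\}.$$
Integrating against $dx/x$ over $[\tau,\alpha]$ gives the required lower bound on $\sum_{j\in J'}\log(b_j/\tau)$. ∎

### A.2 Proof of Lemma 2

Put $\alpha=t^{C_1}$ and $\kappa=D(m)$. Suppose that the expectation in the lemma exceeds $N/t$.

We will choose absolute constants $B\ge2$, then $G\ge2$, and finally $C_1$. Quantities denoted $C_B$ depend only on $B$, and those denoted $C_G$ depend only on $G$. For integers $h\ge0$, define
$$\tau_h=\alpha G^{-h},\qquad I_h=\{j:a_j<\tau_h\},\qquad b_j=\min\{a_j,\alpha\}.$$
Note that $I_{h+1}\subseteq I_h$.

**Step 1: Building correlated samples.** We define a random family $\mathcal T_h$ of $2^h$ samples. Each has the law of $(m,s)$, and they all share the vector $m_{I_h}$. The family $\mathcal T_0$ is a single sample. The family $\mathcal T_{h+1}$ consists of two copies of $\mathcal T_h$ that share $m_{I_{h+1}}$ and are conditionally independent given it.

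Three properties follow by induction.

**(a)** In $\mathcal T_h$, the weight $m_j$ has $q_j$ versions, where $\log_2q_j=\#\{1\le i\le h:\tau_i\le a_j\}$. In particular, $\log_2q_j\le1+\log_G(b_j/\tau_h)$ for $j\notin I_h$.

**(b)** Let $X_h$ list all versions of all weights. Then $D(X_h)\le2^h\kappa$, because the chain rule gives $D(X_{h+1})=2D(X_h)-D(m_{I_{h+1}})$.

**(c)** The family $\mathcal T_{h+u}$ consists of $2^u$ copies of $\mathcal T_h$. Given all their vectors $m_{I_h}$, these copies are independent, and each has the law of $\mathcal T_h$ given its own $m_{I_h}$.

Keep each sample of $\mathcal T_h$ independently with probability $p\in(0,1]$. Let $n_j$ count the kept samples with $s_j=1$. Define
$$y_j=\frac{b_jn_j}{\tau_h},\qquad\Lambda(h,p)=\mathbb E\sum_j\log(1+y_j).$$

**Step 2: Choosing an extremal family.** Let $\Psi(h,p)=2^{-h/2}p^{-1/4}\Lambda(h,p)$ and $\rho=2^hp$. We have $\mathbb P(n_j\ge1)\le\min\{1,\rho\}$ and $y_j\le(2G)^h$. Therefore
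$$\Psi(h,p)\le N(h+1)\log(2G)\,2^{-h/4}\rho^{-1/4}\min\{1,\rho\}\le C_GN\,2^{-h/8}\min\{1,\rho^{3/4}\}.$$
Our assumption gives $\Psi(0,1)\ge N/(2t)$. Since $\Psi$ is continuous in $p$, it attains its maximum.

Fix a maximizer $(h,p)$, and abbreviate $\Lambda=\Lambda(h,p)$, $\tau=\tau_h$ and $I=I_h$. The two bounds on $\Psi$, together with $\Lambda=2^{h/4}\rho^{1/4}\Psi$, give
$$2^h\le(C_Gt)^8,\qquad\Lambda\ge\frac N{C_Gt^2}. \tag{5}$$
Maximality also gives
$$\Lambda(h+u,p)\le2^{u/2}\Lambda\quad(u\ge1),\qquad\Lambda(h,p/B)\le B^{-1/4}\Lambda. \tag{6}$$

**Step 3: The large entries are few and predictable.** Put $\beta=\Lambda/\log G$ and $E=\{j:y_j\ge1\}$. Passing from $\mathcal T_h$ to $\mathcal T_{h+1}$ multiplies $y_j$ by at least $G$. Since $\log(1+Gy)\ge\min\{1,y\}\log G$, inequality (6) yields
$$\mathbb E|E|\le\mathbb E\sum_j\min\{1,y_j\}\le\sqrt2\,\beta. \tag{7}$$

Let $\theta_j=\mathbb P(j\in E\mid m_I)$, and let $\theta_j^1,\dots,\theta_j^{2^u}$ be its values in the copies of $\mathcal T_h$ inside $\mathcal T_{h+u}$. By (c), the conditional probability that $j\in E$ in at least one copy is
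$$1-\prod_v(1-\theta_j^v)\ \ge\ \frac12\min\Big\{1,\sum_v\theta_j^v\Big\}\ \ge\ 2^{-u-1}\sum_v\min\{1,2^u\theta_j^v\}.$$
On that event, coordinate $j$ contributes at least $\log G$ to the sum defining $\Lambda(h+u,p)$. So (6) gives
$$\sum_j\mathbb E\min\{2^{-u},\theta_j\}\le2\cdot2^{-u/2}\beta\qquad(u\ge1).$$
The binary entropy of $\theta$ is at most $\theta\log(e/\theta)\le2\sum_{u\ge1}\min\{2^{-u},\theta\}$. Summing over $j$ and $u$, we obtain
$$H(E\mid m_I)\le10\beta. \tag{8}$$

**Step 4: High multiplicities contribute little.** Call $j$ *good* if $a_j\ge\tau$ and $1\le n_j\le B$. Good indices lie in $E$. Call the other members of $E$ *bad*, and put
$$\Lambda_{\rm bad}=\mathbb E\sum_{j\text{ bad}}\log(1+y_j).$$

A bad $j$ with $n_j\le B$ has $a_j<\tau$, so $\log(1+y_j)\le\log(2B)$. To handle the others, retain each kept sample with probability $1/B$. If $n_j>B$, the new count is at least $\lfloor n_j/B\rfloor\ge n_j/(2B)$ with probability at least $1/2$, by the median bound for binomials. In that case $\log(1+y_j)$ drops by at most $\log(2B)$. Thus (6) and (7) give
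$$\Lambda_{\rm bad}\le2\Lambda(h,p/B)+\log(2B)\,\mathbb E|E|\le2B^{-1/4}\Lambda+C_B\beta. \tag{9}$$

**Step 5: Describing the sum.** Let $Y_j$ be the sum of $a_js_jm_j$ over the kept samples. The hypothesis implies $\|\Phi Y\|\le2^h\sqrt N$. Let $\Delta$ be the discrete random variable that records:

- the set $E$, and which of its members are good;
- for each good $j$, the number $n_j$ and the labels of the $n_j$ versions of $m_j$ that occur in $Y_j$;
- for each bad $j$ with $a_j\le\alpha$, an integer $z_j$ nearest to $Y_j/\tau$.

By (a), the record of a good $j$ takes at most $\log B+B\log q_j\le C_B+B\log(1+y_j)/\log G$ nats. For a recorded bad $j$ we have $|z_j|\le y_j+1$, so a prefix code for the integers takes at most $2\log(1+y_j)+C$ nats. With (7) and (8), this gives
$$H(\Delta\mid m_I)\le2\Lambda_{\rm bad}+C_B\beta. \tag{10}$$

**Step 6: Testing the description.** Let $X'$ list the versions of the weights outside $I$. Given a value of $\Delta$, let $P$ be the orthogonal projection whose kernel is spanned by $\{\phi_j:j\text{ bad},\ a_j>\alpha\}$. Define
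$$\Xi=\tau^{-2}\Big\|P\Big(\sum_{j\text{ bad},\ a_j\le\alpha}\tau z_j\phi_j+\sum_{j\text{ good}}Y_j\phi_j\Big)\Big\|^2 .$$
For fixed $\Delta$, the recorded labels express $\Xi$ as a function of $X'$ alone.

*Under the true law, $\Xi$ is small.* We have $\Xi=\tau^{-2}\|P\Phi(Y-e)\|^2$, where $e$ consists of the entries $Y_j$ with $j\notin E$ and the rounding errors $Y_j-\tau z_j$. If $j\notin E$, then either $n_j=0$ or $a_j=b_j$, so $|Y_j|\le\tau y_j$. Thus $|e_j|\le\tau\min\{1,y_j\}$ for every $j$. By (7),
$$\mathbb E\,\Xi\le2\cdot4^hN/\tau^2+3\beta. \tag{11}$$

*Under the uniform law, $\Xi$ is rarely small.* Fix $\Delta$ and draw $X'$ from $\mu$. The good $Y_j$ are then independent, with densities at most $1/(2a_j)\le1/b_j$, so Lemma 3 applies. Its terms are controlled as follows:

- each good $j$ has $\log(b_j/\tau)\ge\log(1+y_j)-\log(2B)$;
- each index used to define $\ker P$ has $\log(\alpha/\tau)\le\log(1+y_j)$;
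- by (7), the indices outside $E$ contribute at most $\sqrt2\beta$ to $\Lambda$.

Averaging over $\Delta$, we get
$$\mathbb E\big[-\log\mathbb E_\mu e^{-\Xi}\big]\ge\frac\gamma2\Lambda-2\Lambda_{\rm bad}-C_B\beta. \tag{12}$$

**Step 7: Comparing the two laws.** Apply (F1) to the law of $X'$ given $(\Delta,m_I)$. By (b), its average relative entropy is at most $2^h\kappa+H(\Delta\mid m_I)$. So the left side of (12) is at most
$$\mathbb E\,\Xi+2^h\kappa+H(\Delta\mid m_I).$$
Combining this with (9)–(11) gives
$$\frac\gamma2\Lambda\le\Big(8B^{-1/4}+\frac{C_B}{\log G}\Big)\Lambda+2^h\kappa+\frac{2(2G)^{2h}N}{\alpha^2}.$$
Choose $B$, and then $G$, so that the bracket is at most $\gamma/4$. By (5) and $t\ge2$, we obtain
$$\frac N{C_Gt^2}\le N\,t^{\,C_G-C_1}.$$
This is false for every $t\ge2$ once $C_1$ is large enough. ∎

### A.3 Proof of Theorem 1

Let $t$ be an integer larger than a suitable absolute constant. We show that $n^*>(t-1)r$ when $d=rt^{3C_1+2}$ and $\epsilon\le t^{-C}$. The theorem then follows from monotonicity in $d$, with (1) covering bounded $t$.

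Suppose instead that $n^*\le(t-1)r$, and take $N=tr$.

**Step 1: Sampling columns.** Condition on $\mathcal A$, choose the mask by a fixed rule, and permute the columns uniformly at random. The columns of $(\widetilde M,S)$ are now exchangeable, and $D(\widetilde M)\le\log4$.

Let $\Theta$ consist of the weights and masks of the first $d_0=20N$ columns. Let $U_0,V_0$ be the corresponding submatrices. Write the next column of $U$ as $u=s\odot m$, and let $v$ be its last $r$ entries. By (F2) and exchangeability, with probability at least $9/10$,
$$u=U_0\lambda\quad\text{for some }\|\lambda\|\le1. \tag{13}$$
In that case $v=V_0\lambda$ as well.

**Step 2: The next column is nearly uniform.** The masks in $\Theta$ have entropy at most $Nd_0\log2$. By (F1) and exchangeability, the average relative entropy of $m$ given $\Theta$ is at most
$$\frac{\log4+Nd_0\log2}{d-d_0}\le\frac{40N^2}d.$$
By Markov's inequality, we can fix a value of $\Theta$ under which (13) has probability at least $4/5$ and
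$$D(m)\le400N^2/d\le Nt^{-3C_1}\le r. \tag{14}$$
All probabilities below are conditional on this value.

**Step 3: Applying the two lemmas.** Apply Lemma 1 to $U_0,V_0$. This gives fixed matrices $\Phi,A,T$. When (13) holds, $\|\Phi Au\|\le\sqrt N$. When it fails, replace $s$ by zero.

Now apply Lemma 2 with $t^3$ in place of $t$, and put $\alpha=t^{3C_1}$. The expected number of indices with $s_j=1$ and $a_j\ge\alpha$ is at most $r/t^2$. So, with probability at least $1/2$, (13) holds and there are at most $r/t$ such indices.

For large enough $C$, the assumption $\epsilon\le t^{-C}$ gives $72\eta\alpha\le\sqrt r/t$. By (4), with probability at least $1/2$, the vector $v$ lies within $\sqrt r/t$ of the span of at most $r/t$ columns of $T$.

**Step 4: Counting subspaces.** By (F3), there are at most $(et^2)^{r/t}\le e^r$ such spans. By (F4), the union of their neighborhoods has uniform measure at most $e^r(C/t)^{r/2}\le e^{-4r}$. Since $v$ is a subvector of $m$, (F1) gives $D(m)\ge2r-\log2>r$. This contradicts (14). ∎

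### A.4 Proof of Theorem 2

Let $t=d/r$. By (1), we may assume that $t$ exceeds a large absolute constant. Suppose $n^*<cd/\log t$, so that $N=n^*+r\le2cd/\log t$. We show that $\mathbb P(\mathcal A)<1/4$, a contradiction.

Let $G=t^{C_2}$, for a large absolute constant $C_2$, and let $L=\lceil4\log_2t\rceil$. The assumption on $\epsilon$ ensures that $72\eta G^L\le\sqrt r/t$.

On $\mathcal A$, apply Lemma 1 to the whole of $U$. Put $J_\ell=\{j:a_j\ge G^\ell\}$. Let $k_i(\ell)$ count the unpruned entries of column $i$ in the rows $J_\ell$.

**Case 1: At least $d/2$ columns have $k_i(L)\le r/t$.** Let $I$ be the set of these columns. Let $S'$ agree with $S$ on $J_L\times I$ and vanish elsewhere. By (4), the submatrix $V_I$ is within Frobenius distance $\sqrt{r|I|}/t$ of the subspace
$$\{R\,(S'\odot\widetilde M)_I:\ R\in\mathbb R^{r\times N}\}.$$

We bound the probability of this for fixed $(I,S')$, under the unconditioned law of $\widetilde M$. Reveal the entries selected by $S'$. This fixes the subspace and leaves $k\ge r|I|/2\ge rd/4$ entries of $V_I$ independent and uniform. These entries must lie within $\sqrt{2k}/t$ of a fixed subspace of dimension at most $rN\le k/2$. By (F4), the probability is at most $(C/t)^{rd/8}$.

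By (F3), there are at most $(1+e^r)^d\le e^{2rd}$ choices of $(I,S')$. So Case 1 has probability at most $1/10$.

**Case 2: More than $d/2$ columns have $k_i(L)>r/t$.**

**Step 1: Finding a common scale.** For each such column, $k_i(\ell)$ is nonincreasing in $\ell$ and $k_i(0)/k_i(L)\le t^2$. Hence $k_i(\ell)\le2k_i(\ell+1)$ for at least half of the values $0\le\ell<L$. Some $\ell$ therefore works for at least $d/4$ columns.

Sort these columns by the dyadic size of $k_i(\ell+1)$. There are at most $2\log_2t+2$ classes. For small $c$, we obtain an integer $k\ge1$ with $r/(2t)\le k\le N$, and $3N$ columns with
$$k_i(\ell+1)\ge k,\qquad k_i(\ell)\le4k.$$
Note that $d\le2kt^2$.

Let $S'$ and $U'$ be $S$ and $U$ with the rows outside $J_\ell$ set to zero. Denote their columns by $s_i'$ and $u_i'$. Applying (F2) repeatedly, order the $3N$ columns as $i_1,\dots,i_{3N}$ so that, for each $q>2N$,
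$$u'_{i_q}\in\mathcal E_q:=\Big\{\sum_{p<q}\lambda_pu'_{i_p}:\|\lambda\|\le1\Big\}.$$
Thus column $i_q$ of $\widetilde M$ belongs to
$$\mathcal K_q=\{m\in[-1,1]^N:s'_{i_q}\odot m\in\mathcal E_q\}.$$

**Step 2: The sets $\mathcal K_q$ are small.** Lemma 1 gives
$$\|\Phi AU'\|_F\le N+G^\ell\sqrt{Nd}\le2G^\ell d.$$
Put $\tau=160t^2G^\ell$. Then at most $\gamma k/4$ singular values of $\Phi AU'$ exceed $\tau\sqrt k$. Let $P$ project out the corresponding left singular vectors. Every $u\in\mathcal E_q$ satisfies $\|P\Phi Au\|^2\le\tau^2k$.

Draw $m$ from $\mu$. Apply Lemma 3 to $Y_j=a_jm_j$ for $k$ indices $j\in J_{\ell+1}$ in the support of $s'_{i_q}$, conditioning on the other coordinates. Take $b_j=\alpha=G^{\ell+1}$. Markov's inequality gives, for large enough $C_2$,
$$\mu(\mathcal K_q)\le e^{5k}\,(160t^2/G)^{\gamma k/4}\le t^{-50k}.$$

**Step 3: Taking a union bound.** Fix $k$, the indices $i_1,\dots,i_{3N}$, and their masks $s'_{i_q}$. Then $\mathcal K_q$ depends only on the columns $i_1,\dots,i_{q-1}$ of $\widetilde M$. In particular, its definition involves neither $\Phi$ nor $A$.

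Reveal the columns in order. The probability that, for every $q>2N$, the set $\mathcal K_q$ has measure at most $t^{-50k}$ and contains column $i_q$ is at most $t^{-50kN}$.

Each index has at most $d\le t^{3k}$ choices. By (F3), each mask has at most $(eN/k)^{4k}\le t^{12k}$ choices. So Case 2 has probability at most
$$\sum_{k\ge1}t^{45kN-50kN}\le1/10.$$
The two cases together give $\mathbb P(\mathcal A)\le1/5$. ∎

## Appendix B: Proof of the upper bound

### B.1 Proof of Theorem 3

Let $K$ be a large absolute constant, and put $L=\log\frac{Kd}{\epsilon\delta}$ and $\zeta=\epsilon/(KL^2)$. The other constants in this proof do not depend on $K$. Each probabilistic claim below is a union bound over $e^{O(L)}$ events, with constants chosen so that the total failure probability is at most $\delta$.

**Step 1: Reading large columns exactly.** At most $r/\zeta$ columns of $W$ have squared norm above $\zeta$. Reserve $O(L)$ neurons for each such input $i$. Among them are two whose weights on $i$ satisfy $m\ge1/2$ and $m'\le-1/2$. Keep only these two weights. Since
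$$x_i=\sigma(mx_i)/m+\sigma(m'x_i)/m',$$
column $i$ is realized exactly, with entries of $R$ bounded by $2$.

We may now assume that all columns have squared norm at most $\zeta$. We also discard the entries of absolute value at most $\epsilon/(2d)$.

**Step 2: Forming pairs.** Assign each remaining entry $W_{oi}$ the scale $\omega\in\{4,2,1,\frac12,\dots\}$ with $\omega/8<|W_{oi}|\le\omega/4$. Only $O(L)$ scales occur. For each output $o$ and each scale, reserve $q=\lceil CL/\zeta\rceil$ pairs of neurons. In total we use $O(rL^2/\zeta)=O(KrL^4/\epsilon)$ neurons.

Let pair $j$ have weights $m_{ji},m'_{ji}$ on input $i$, and put $e_{ji}=m_{ji}+m'_{ji}$. Call the pair *available* for $i$ if $|m_{ji}|\le1/2$ and $|e_{ji}|\le\zeta$. This has probability $\zeta/2$. Given availability, $m_{ji}$ and $e_{ji}$ are independent and uniform on their intervals.

**Step 3: Pruning via SubsetSum.** By the Chernoff bound, each entry $W_{oi}$ has $\Theta(L)$ available pairs in its group. By (F5), some subset of them satisfies
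$$\Big|W_{oi}-\omega\sum_jm_{ji}\Big|\le\frac\epsilon{2d}.$$
Choose this subset using only the availability pattern and the $m_{ji}$. Keep both weights on input $i$ for the chosen pairs, and prune all other weights of the pairs.

Let $u_j,u_j'$ be the pruned rows of pair $j$, and let $\omega_j$ be its scale. The pair contributes $\omega_j[\sigma(u_j^Tx)-\sigma(u_j'^Tx)]$ to its output. This differs from $\omega_ju_j^Tx$ by at most $\omega_j|(u_j+u_j')^Tx|$.

The linear terms match $W$ entrywise up to $\epsilon/(2d)$, hence up to $\epsilon/2$ in norm. Let $\Gamma$ be the matrix with rows $\omega_j(u_j+u_j')$. Each output has $O(qL)$ pairs, so by Cauchy–Schwarz the remaining error is at most $C\sqrt{qL}\,\|\Gamma\|$.

**Step 4: Bounding the error matrix.** If pair $j$ belongs to output $o$, then $|\Gamma_{ji}|\le8\zeta|W_{oi}|$. Moreover, $\Gamma_{ji}=0$ unless $j$ is available for $i$. Each column of $\Gamma$ therefore has squared norm at most
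$$C\zeta^2L\sum_oW_{oi}^2\le C\zeta^3L.$$
For a row, $\sum_iW_{oi}^2\mathbf 1[j\text{ available for }i]$ is a sum of independent terms in $[0,\zeta]$ with mean at most $\zeta/2$. By the Chernoff bound it is at most $C\zeta L$. So each row also has squared norm at most $C\zeta^3L$.

Condition on the availability pattern, the $m_{ji}$, and the $|e_{ji}|$. The nonzero entries of $\Gamma$ then have independent uniform signs. By (F6), $\|\Gamma\|\le C\zeta^{3/2}L$. The remaining error is at most $C\zeta L^2=C\epsilon/K\le\epsilon/2$. ∎

### B.2 Proof of Corollary 1

Apply Theorem 3 to $W_1$ with parameters $\epsilon/3$ and $\delta/3$. The first layer outputs a vector $h\in[0,\sqrt d]^n$.

We realize $h\mapsto Rh$ with two more layers. Give each output four groups of $k=O(\log\frac{nd}{\epsilon\delta})$ hidden neurons, and prune all their negative incoming weights. Since $h\ge0$, a group with outgoing weights $v_j$ computes
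$$\sum_i\Big(\sum_{j\le k}s_{ji}\,v_j\sigma(m_{ji})\Big)h_i.$$
By (F5) and a union bound, with probability at least $1-\delta/3$, every inner sum can be brought within $\epsilon/(12nd)$ of $R_{oi}/4$. The three layers then compute $W_1x$ up to error $2\epsilon/3$.

If $l>1$, apply the ReLU and use Theorem 1 of [1] for the rest of the target. That theorem approximates a depth-$(l-1)$ network with widths at most $r$ and spectral norms at most $1$, to error $\epsilon/6$ on the unit ball and with probability $1-\delta/3$. It uses depth $2(l-1)$ and widths $O(r\log\frac{rl}{\epsilon\delta})$. The input to this part has norm at most $2$, and the rest of the target is $1$-Lipschitz. By homogeneity, the total error is at most $\epsilon$. ∎

## Appendix C: Standard facts

**(F1) Relative entropy.** Relative entropy with respect to $\mu$ obeys the chain rule and is superadditive over blocks of coordinates. Conditioning on a discrete variable increases it, on average, by at most the entropy of that variable. For bounded $\xi$, the Donsker–Varadhan inequality states that
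$$-\log\mathbb E_\mu e^{-\xi}\le\mathbb E\,\xi(X)+D(X).$$
In particular, $D(X)\ge\mathbb P(X\in\mathcal K)\log(1/\mu(\mathcal K))-\log2$.

**(F2) Short combinations.** Among any finite list of vectors in $\mathbb R^N$, all but at most $2N$ are linear combinations of the others with a coefficient vector of norm at most $1$.

To see this, take the vectors as columns of a matrix. Let $\ell_i$ be the diagonal entries of the projection onto its row space, so that $\sum_i\ell_i\le N$. If $\ell_i\le1/2$, projecting $e_i$ onto the kernel gives a representation whose coefficient vector has squared norm $\ell_i/(1-\ell_i)\le1$.

**(F3) Binomial sums.** For real $0<x\le N$, we have $\sum_{i\le x}\binom Ni\le(eN/x)^x$.

**(F4) Neighborhoods of subspaces.** Let $0<\rho\le1$, and fix a subspace of $\mathbb R^k$ of dimension at most $k/2$. The points of the cube within distance $\rho\sqrt k$ of it have uniform measure at most $(C\rho)^{k/2}$. Indeed, they are covered by $(3/\rho)^{k/2}$ balls of radius $2\rho\sqrt k$, each of measure at most $(C\rho)^k$.

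**(F5) Random subset sums** ([9, Corollary 2.5] and [1, Corollary 2]). Let $X_1,\dots,X_k$ be independent samples from $U[-1,1]$, with $0<\xi<1$ and $k\ge C\log(2/\xi)$. With probability at least $1-\xi$, every point of $[-\frac12,\frac12]$ is within $\xi$ of a subset sum. The same holds for every point of $[-1,1]$ if $X_j=v_j\sigma(m_j)$, where all $v_j,m_j$ are independent samples from $U[-1,1]$.

**(F6) Matrices with random signs** ([16, Theorem 1.5]). Let $\Gamma$ be a $p\times q$ matrix whose entries have fixed absolute values and independent uniform signs. If all rows and columns have squared norm at most $\nu$, then $\mathbb P(\|\Gamma\|\ge x)\le(p+q)e^{-x^2/(2\nu)}$.
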